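# Validity and failure of the two-term large-time expansion of the value function at an uncontrollable turnpike

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider finite-dimensional strictly dissipative optimal control problems with fixed endpoints, a compact control set, bounded near-optimal trajectories and a storage function continuous at the turnpike. We ask whether the costs of entering and of leaving the turnpike still add up to the second term of the value function when the system cannot be steered exactly onto the turnpike. They do if the turnpike has no abnormal adjoint vector bounded on the real line. The convergence then holds in the sense of Γ-convergence, with relaxed entry and exit costs, and pointwise at endpoints satisfying a normality condition. For almost every affine perturbation of a smooth system with at least two control values, it holds for every such problem at almost every pair of endpoints. In dimension at least two, no weaker condition on the first-order data of the system at the turnpike suffices. Without the condition, an additional term $g(T)$ can appear. Every bounded, uniformly continuous, nonnegative function $g$ occurs for some smooth problem in dimension three.

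## 1. Introduction

Let $v(T,x,z)$ be the least cost of steering a control system from $x$ to $z$ in time $T$. If the problem is strictly dissipative in the sense of [1], long optimal trajectories spend most of their time near an optimal equilibrium $(\bar y,\bar u)$, called the *turnpike* (see [2], [3]). The leading term of $v$ is then $T\bar v$, where $\bar v$ is the running cost at this equilibrium.

The next term was identified for linear quadratic problems in [4], with a free final state, and in [5], with both endpoints fixed. For nonlinear strictly dissipative problems, Ašković, Trélat and Zidani [6] proved that
$$v(T,x,z)=T\bar v+v_f(x)+v_b(z)+\mathrm o(1)\qquad\text{as }T\to+\infty. \tag{1}$$
Here $v_f(x)$ is the cost of approaching the turnpike from $x$ in infinite time, and $v_b(z)$ is the cost of leaving it for $z$. They assume that $\bar u$ is interior to the control set and that the linearized system satisfies the Kalman condition. This allows them to bring trajectories exactly to $\bar y$, let them wait there, and restart them.

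Formula (1), however, involves only an asymptotic approach to $\bar y$. It makes sense when $\bar y$ can never be reached. This happens at the origin of a bilinear system, and it can happen when $\bar u$ saturates the constraints. Hence the following question.

*Once the entry $v_f(x)$ and the exit $v_b(z)$ have been paid for, is the junction between them free, even if one cannot stop on the turnpike? If not, what can it cost?*

Several works treat turnpikes with little controllability. The closest is that of Sakamoto and Zuazua [7]. For control-affine systems with quadratic cost and unconstrained controls, under stabilizability, detectability and geometric conditions, they construct locally optimal turnpike trajectories with the inclination lemma. Turnpikes on the boundary of the constraints are studied for linear quadratic problems in [8]. Γ-convergence from finite to infinite horizon is proved for dissipative systems in [9], with a free final state, so that no junction arises. To our knowledge, (1) has been neither proved nor disproved for nonlinear problems without local controllability.

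In this paper we show, under the global assumptions of Section 3, that the obstruction is an abnormal adjoint vector that is *bounded on an infinite time interval*.

- If the turnpike carries no such vector, then (1) holds in the sense of Γ-convergence, with relaxed values, and pointwise at regular endpoints (Theorem 5.1). This contains the theorem of [6].
- For almost every affine perturbation of a smooth system with at least two control values, these conditions hold at all equilibria and at almost all endpoints (Theorem 5.2).
- In dimension at least two, the condition at the turnpike is the weakest possible one on first-order data (Theorem 5.3).
- Without it, the junction can cost any bounded, uniformly continuous, nonnegative function of $T$ (Theorem 5.4). Proposition 5.5 computes this cost for a polynomial problem in the plane.

The junction is built by a shadowing argument in an $\ell^1$ norm, which also controls the cost. The role of bounded adjoint solutions is classical for homoclinic orbits [10], and shadowing was used for hyperbolic control systems in [11]. We need no hyperbolicity, and rely instead on Ekeland's approach to the maximum principle [12].

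## 2. Setting of the problem

Let $f:\mathbb R^n\times\mathbb R^p\to\mathbb R^n$, $f^0:\mathbb R^n\times\mathbb R^p\to\mathbb R$ and $\Omega\subset\mathbb R^p$. With the convention $\inf\emptyset=+\infty$, set
$$v(T,x,z):=\inf\Big\{\int_0^Tf^0(y,u)\,dt\ \Big|\ \dot y=f(y,u),\ u(t)\in\Omega,\ y(0)=x,\ y(T)=z\Big\}.$$
Let $(\bar y,\bar u)\in\mathbb R^n\times\Omega$ be an equilibrium, that is, $f(\bar y,\bar u)=0$. We write
$$\bar v:=f^0(\bar y,\bar u),\qquad w:=f^0-\bar v,\qquad C_T(x,z):=v(T,x,z)-T\bar v,$$
and $A:=\partial_yf(\bar y,\bar u)$, $B:=\partial_uf(\bar y,\bar u)$. From now on, the *cost* of a trajectory is the integral of $w$.

We make no convexity assumption, so we also use relaxed controls. These are measurable maps $\mu$ with values in the probability measures on $\Omega$. For any function $h$ of $(y,u)$ we write $h(y,\mu):=\int h(y,u)\,d\mu(u)$. The following facts are standard under Assumption $(A_1)$ below [13].

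- On a compact interval, relaxed controls form a compact metrizable space for the weak topology, in which ordinary controls are dense.
- The trajectory, and the integral along it of a continuous function, depend continuously on the initial state and the relaxed control.

A *forward arc* from $x$ is a bounded relaxed trajectory on $[0,+\infty)$ with $y(0)=x$. A *backward arc* to $z$ is a bounded relaxed trajectory on $(-\infty,0]$ with $y(0)=z$. The cost $J(\gamma)$ of an arc $\gamma$ is an improper integral, which exists in $(-\infty,+\infty]$ by Lemma 5.6.

We denote by $V_f(x)$ and $V_b(z)$ the infima of $J$ over these two classes of arcs. We denote by $v_f(x)$ and $v_b(z)$ the infima over the arcs with ordinary controls. Under the assumptions of [6], these are the functions in (1). Clearly $V_f\le v_f$ and $V_b\le v_b$. Equality holds if $\Omega$ is convex, $f$ is affine in $u$ and $f^0$ is convex in $u$.

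An *abnormal lift* of a relaxed trajectory $(y,\mu)$ is a nonzero absolutely continuous function $\lambda$ such that, for almost every $t$,
$$\dot\lambda=-\partial_yf(y,\mu)^\top\lambda,\qquad \langle\lambda,f(y,u)-f(y,\mu)\rangle\le0\quad\forall u\in\Omega. \tag{2}$$

**Definition 2.1.** A trajectory is *weakly normal* if it has no abnormal lift that is bounded on its whole time interval. A point $x$ is *forward regular* if the infimum $V_f(x)$ is unchanged when restricted to weakly normal arcs. *Backward regular* points are defined in the same way from $V_b$.

## 3. Assumptions

***Assumptions of global nature.***

$(A_1)$ (*Regularity*) The maps $f$ and $f^0$ are $C^1$, and $\Omega$ is compact.

$(A_2)$ (*Strict dissipativity*) There are a locally bounded function $S$, continuous at $\bar y$, and a continuous strictly increasing function $\alpha$ with $\alpha(0)=0$, such that every ordinary trajectory satisfies
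$$S(y(0))+\int_0^Tw(y,u)\,dt\ \ge\ S(y(T))+\int_0^T\alpha\big(|(y-\bar y,u-\bar u)|\big)\,dt .$$

$(A_3)$ (*Boundedness*) For every $K>0$ there is a bounded subset of $\mathbb R^n$ with the following property. If $T\ge1$, $|x|,|z|\le K$ and $C_T(x,z)\le K$, then $C_T(x,z)$ is unchanged when trajectories are required to stay in this set.

***Assumption of local nature.***

$(A_4)$ (*Weak normality of the turnpike*) The constant trajectory $(\bar y,\bar u)$, defined on $\mathbb R$, is weakly normal.

## 4. Comments

Assumption $(A_3)$ holds if $S$ is bounded and $\langle y,f(y,u)\rangle\le c(1+|y|^2)$. Indeed, a trajectory of bounded cost then spends a bounded time outside $B(\bar y,1)$, and Gronwall's lemma applies.

Assumption $(A_4)$ depends only on $A$ and on the velocity set $f(\bar y,\Omega)$, which we call the *first-order data*. It has an algebraic form.

**Lemma 4.1.** *Assumption $(A_4)$ fails if and only if one of the following holds.*

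(a) *There is $q\in\mathbb R^n\setminus\{0\}$ with $A^\top q=0$ and $\langle q,f(\bar y,u)\rangle\le0$ for all $u\in\Omega$.*

(b) *There are $q\in\mathbb C^n\setminus\{0\}$ and a real $\omega\ne0$ with $A^\top q=i\omega q$ and $q^\top f(\bar y,u)=0$ for all $u\in\Omega$.*

*Proof.* In these two cases, $q$ and $\operatorname{Re}(e^{-i\omega t}q)$, respectively, are bounded abnormal lifts.

Conversely, a bounded lift is a finite sum $\lambda(t)=\sum_\omega e^{-i\omega t}q_\omega$ with $A^\top q_\omega=i\omega q_\omega$. Averaging (2) in time gives (a) if $q_0\neq0$. If $q_0=0$, each function $\langle\lambda(t),f(\bar y,u)\rangle$ is a nonpositive trigonometric polynomial with zero mean. It therefore vanishes identically, which gives (b). ∎

These are Brammer's obstructions to controllability [14], restricted to eigenvalues on the imaginary axis. Thus $(A_4)$ holds for every $\Omega$ if $A$ is hyperbolic. If $\bar u$ is interior to $\Omega$, it holds as soon as $\operatorname{rank}(A-i\omega I,\ B)=n$ for all real $\omega$.

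**Remark 4.2** (The setting of [6]). Suppose that $\bar u$ is interior to $\Omega$ and that $(A,B)$ satisfies the Kalman condition. Points near $\bar y$ can then be joined to and from $\bar y$ at small cost, so every storage function is continuous at $\bar y$.

The turnpike has no abnormal lift even on $[0,1]$, since such a lift would satisfy $B^\top e^{-tA^\top}\lambda(0)\equiv0$. A forward arc of finite cost has no abnormal lift $\lambda$ either. Otherwise, by Lemma 5.6, a subsequence of $\lambda(k+\cdot)/|\lambda(k)|$ would converge to an abnormal lift of the turnpike on $[0,1]$. The same applies to backward arcs.

Hence $(A_4)$ holds and all points are regular. Theorem 5.1(ii) therefore contains the main theorem of [6].

**Example 4.3.** Take
$$\dot y_1=-y_1+u,\qquad \dot y_2=y_2-u,\qquad \Omega=[0,1],\qquad f^0=u+|y|^2,$$
and $x,z\in(0,1)^2$. Assumptions $(A_1)$–$(A_4)$ hold at $(\bar y,\bar u)=(0,0)$, with $S=0$. The origin cannot be reached from $x$, and $z$ cannot be reached from the origin. Nevertheless, controls with one switch show that $v_f(x)$ and $v_b(z)$ are finite.

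A bounded abnormal lift of a forward arc is a multiple of $(0,e^{-t})$. It forces $u\equiv0$ or $u\equiv1$, and in both cases $y_2$ is unbounded. Thus $x$ is forward regular, and likewise $z$ is backward regular. By Theorem 5.1, (1) holds.

## 5. Main results

**Theorem 5.1.** *Assume $(A_1)$–$(A_4)$, and let $x,z\in\mathbb R^n$.*

(i) *The functions $C_T$ Γ-converge to $V_f+V_b$. That is, given $T_j\to+\infty$, every sequence $(x_j,z_j)\to(x,z)$ satisfies*
$$\liminf_{j\to+\infty} C_{T_j}(x_j,z_j)\ge V_f(x)+V_b(z), \tag{3}$$
*and for some such sequence $C_{T_j}(x_j,z_j)\to V_f(x)+V_b(z)$.*

(ii) *If $x$ is forward regular and $z$ is backward regular, then*
$$\lim_{T\to+\infty}\big(v(T,x,z)-T\bar v\big)=v_f(x)+v_b(z)\quad\text{in }(-\infty,+\infty]. \tag{4}$$
*For this part, $(A_3)$ is needed only at the pair $(x,z)$ and for large $T$.*

**Theorem 5.2.** *Let $f$ be $C^\infty$ and let $\Omega$ be compact with at least two points. For $\pi=(c,L,M)\in\mathbb R^n\times\mathbb R^{n\times n}\times\mathbb R^{n\times p}$, set*
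$$f_\pi(y,u):=f(y,u)+c+Ly+Mu .$$
*For Lebesgue almost every $\pi$, the following two statements hold.*

(i) *Every equilibrium of $f_\pi$ in $\mathbb R^n\times\Omega$ satisfies $(A_4)$.*

(ii) *For every cost $f^0$ and every equilibrium such that $(A_1)$–$(A_3)$ hold with the dynamics $f_\pi$, the limit (4) holds for almost every $(x,z)$.*

The exceptional set of parameters does not depend on the cost. The assumptions of [6] are not generic in this sense: an equilibrium with $\bar u\in\partial\Omega$ and $A$ invertible survives small perturbations, and it is the turnpike for the cost $|y-\bar y|^2+|u-\bar u|^2$.

**Theorem 5.3.** *Let $n\ge2$, let $f$ and $\Omega$ be as in $(A_1)$, and consider an equilibrium that violates $(A_4)$. Then there are a problem satisfying $(A_1)$–$(A_3)$, with additional controls but the same first-order data at its turnpike, and points $x,z$, such that:*

- *$v_f(x)$ and $v_b(z)$ are finite, and $C_T(x,z)$ is bounded for large $T$;*
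- *for some $T_j\to+\infty$ and all $(x_j,z_j)\to(x,z)$, one has $\liminf_j C_{T_j}(x_j,z_j)>v_f(x)+v_b(z)$.*

**Theorem 5.4.** *Let $g:[0,+\infty)\to[0,+\infty)$ be bounded and uniformly continuous. There is a $C^\infty$ control-affine problem in $\mathbb R^3$ satisfying $(A_1)$–$(A_3)$, with a convex polynomial cost and with $\bar u$ interior to a rectangle $\Omega$, such that*
$$v(T,x,z)=T\bar v+v_f(x)+v_b(z)+g(T)+\mathrm o(1)$$
*for some forward regular $x$ and backward regular $z$ with $v_f(x)$ and $v_b(z)$ finite.*

For this class of problems $V_f=v_f$ and $V_b=v_b$. By Lemma 5.7, the additional term must therefore be asymptotically nonnegative.

**Proposition 5.5.** *On $\mathbb C\simeq\mathbb R^2$, with $\Omega$ the closed unit disc, consider*
$$\dot y=\big(i+u_1+iu_2|y|^2\big)y,\qquad f^0=|y|^4+|u|^2 .$$
*Assumptions $(A_1)$–$(A_3)$ hold at $(0,0)$, with $\bar v=0$. For $0<|x|,|z|\le1$, one has $v_f(x)=|x|^2$, $v_b(z)=|z|^2$ and*
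$$v(T,x,z)=\sqrt{\big(v_f(x)+v_b(z)\big)^2+4\Theta_T^2}+\mathrm o(1),\qquad \Theta_T:=\operatorname{dist}\big(\arg z-\arg x-T,\ 2\pi\mathbb Z\big).$$

In this example $\bar u$ is interior to $\Omega$. The static problem has a unique minimizer and, since $A$ is invertible, a unique Lagrange multiplier. Normality of the static problem is thus not enough for (1).

### 5.1 Some useful lemmas

Set $\sigma(y):=\lim_{\epsilon\to0}\sup_{|y'-y|<\epsilon}|S(y')-S(\bar y)|$. This function is upper semicontinuous and locally bounded, and $\sigma(y)\to\sigma(\bar y)=0$ as $y\to\bar y$. By $(A_2)$ and the density of ordinary controls, every relaxed trajectory on $[t_1,t_2]$ satisfies
$$\int_{t_1}^{t_2}w(y,\mu)\,dt\ \ge\ \int_{t_1}^{t_2}\!\!\int_\Omega\alpha\big(|(y-\bar y,u-\bar u)|\big)\,d\mu\,dt-\sigma(y(t_1))-\sigma(y(t_2)). \tag{5}$$

**Lemma 5.6.** *Assume $(A_1)$ and $(A_2)$. The cost of a forward arc from $x$ exists in $[-\sigma(x),+\infty]$. If it is finite, then*
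$$y(t)\to\bar y\qquad\text{and}\qquad\int_t^{t+1}\!\!\int_\Omega|u-\bar u|\,d\mu\,dt'\to0\qquad\text{as }t\to+\infty .$$
*The same holds for backward arcs as $t\to-\infty$.*

*Proof.* If the integral of $\alpha$ over $[0,+\infty)$ is infinite, the cost is $+\infty$ by (5). Suppose that it is finite. The second limit follows at once. Since $y$ is bounded and Lipschitz, the first follows from Barbalat's lemma, as in [6].

Inequality (5) now gives $\int_{t_1}^{t_2}w\ge-\mathrm o(1)$ as $t_2\ge t_1\to+\infty$. Hence the lower and upper limits of $\int_0^tw$ coincide. The lower bound follows from (5) with $t_1=0$. ∎

**Lemma 5.7.** *Under $(A_1)$–$(A_3)$, inequality (3) holds.*

*Proof.* We may assume that $C_{T_j}(x_j,z_j)$ tends to some $\ell<+\infty$. By $(A_3)$, choose uniformly bounded trajectories $(y_j,u_j)$ that are optimal up to $1/j$. Along a subsequence, they converge on compact intervals to a forward arc $\gamma_f=(y_f,\mu_f)$ from $x$, and the translates $(y_j,u_j)(T_j+\cdot)$ converge to a backward arc $\gamma_b=(y_b,\mu_b)$ to $z$.

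Apply (5) on $[\tau,T_j-\tau]$ and let $j\to+\infty$. This gives
$$\ell\ \ge\ \int_0^\tau w(y_f,\mu_f)\,dt+\int_{-\tau}^0w(y_b,\mu_b)\,dt-\sigma(y_f(\tau))-\sigma(y_b(-\tau)).$$
The last two terms are bounded in $\tau$, so both arcs have finite cost. By Lemma 5.6, these two terms then tend to $0$ as $\tau\to+\infty$. Therefore $\ell\ge J(\gamma_f)+J(\gamma_b)$. ∎

The next lemma replaces local controllability.

**Lemma 5.8** (Junction). *Assume $(A_1)$, $(A_2)$ and $(A_4)$. Let $\gamma_f$ be a forward arc from $x$ and $\gamma_b$ a backward arc to $z$, both of finite cost, and let $T_j\to+\infty$. For large $j$ there are ordinary trajectories on $[0,T_j]$ whose endpoints tend to $x$ and $z$, and whose costs tend to $J(\gamma_f)+J(\gamma_b)$.*

*If $\gamma_f$ is weakly normal, the initial points can be taken equal to $x$, and $v_f(x)\le J(\gamma_f)$. The analogous statement holds for $\gamma_b$ and $z$. If both arcs are weakly normal, both endpoints can be prescribed at once.*

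*Proof.* Multiply $f$ and $w$ by a compactly supported cut-off function of $y$, equal to $1$ on the $1$-neighbourhood of the two arcs. This is harmless, because the trajectories we obtain stay in that neighbourhood. Call an endpoint *pinned* if its arc is weakly normal, and *free* otherwise.

▷ **Step 1: a chain with small defect.** Let $N_j:=\lfloor T_j/3\rfloor$. Divide $[0,T_j]$ into intervals $I_k=[t_k,t_{k+1}]$ with lengths in $[1,2]$, the first $N_j$ and the last $N_j$ having length $1$.

A *chain* $(\xi,u)$ consists of a point $\xi_k\in\mathbb R^n$ for each node $t_k$, and of an ordinary control $u$. At a pinned endpoint, the point is required to be $x$ or $z$, respectively. On $I_k$, let $y$ solve $\dot y=f(y,u)$ with $y(t_k)=\xi_k$. Define the defects, the total defect and a distance by
$$d_k:=y(t_{k+1}^-)-\xi_{k+1},\qquad \Phi(\xi,u):=\sum_k|d_k|,\qquad D:=\sum_k|\xi_k-\xi_k'|+\operatorname{meas}\{u\ne u'\}.$$
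Chains form a complete metric space for $D$ (see [12]). Gronwall's lemma on each $I_k$ gives
$$\sum_k\sup_{I_k}|y-y'|\le KD, \tag{6}$$
with $K$ independent of $j$. Hence $\Phi$ and the cost are Lipschitz, uniformly in $j$.

Let $(y^*,\mu^*)$ be equal to $\gamma_f$ on $[0,N_j)$, to $(\bar y,\bar u)$ on $[N_j,T_j-N_j)$, and to $\gamma_b(\cdot-T_j)$ on $[T_j-N_j,T_j]$. Take $\xi_k=y^*(t_k)$, and $u=\bar u$ in the middle part. On each of the other $2N_j$ intervals, choose $u$ so close to $\mu^*$ that the states, the costs and the controls differ by at most $N_j^{-2}$. Here controls are compared in a fixed metric for the weak topology on an interval of length $1$.

By Lemma 5.6, the cost of this chain tends to $J(\gamma_f)+J(\gamma_b)$, and $\Phi\le\epsilon_j^2$ for some positive $\epsilon_j\to0$.

▷ **Step 2: Ekeland's principle.** By [12], there is a chain at distance at most $\epsilon_j$ from the previous one, from now on denoted by $(\xi,u)$, such that
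$$\Phi(\xi',u')+\epsilon_jD\big((\xi',u'),(\xi,u)\big)\ge\Phi(\xi,u)\qquad\text{for all chains }(\xi',u'). \tag{7}$$
If $\Phi(\xi,u)=0$ for all large $j$, these chains are the required trajectories. Suppose instead that, along a subsequence, $d_{k_j}\ne0$ for some index $k_j$.

▷ **Step 3: an approximate abnormal lift.** Let $W$ be the set of indices of intervals with $|k-k_j|\le j$. We consider variations of $(\xi,u)$, depending on a small $h>0$, that combine:

- displacements $h\eta_k$ of unpinned nodes all of whose adjacent intervals are indexed in $W$;
- finitely many needle variations, of lengths $h\ell_i$, at Lebesgue points of $u$ inside these intervals.

The *size* of such a variation is $\sum|\eta_k|+\sum\ell_i$. It changes $(d_k)_{k\in W}$ by $h\,\delta d+\mathrm o(h)$, where $\delta d$ is linear in $(\eta,\ell)$ by the usual formula for needle variations [15]. The other defects do not change. The pairs $(\delta d,s)$, where $s$ is at least the size of a variation producing $\delta d$, form a convex set.

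Put $\Lambda_k:=\{-d_k/|d_k|\}$ if $d_k\neq0$, and let $\Lambda_k$ be the closed unit ball otherwise. Differentiating (7) at $h=0^+$ gives
$$\min_{(\lambda_k)\in\prod_W\Lambda_k}\ \sum_{k\in W}\langle\lambda_k,\delta d_k\rangle\le\epsilon_js$$
for each pair $(\delta d,s)$. The product of the $\Lambda_k$ is convex and compact. By the minimax theorem [16], a single family $(\lambda_k)$ therefore satisfies this inequality for all pairs.

On $I_k$, for $k\in W$, let $\lambda^j$ solve $\dot\lambda=-\partial_yf(y,u)^\top\lambda$ with $\lambda^j(t_{k+1}^-)=\lambda_k$. These functions are bounded uniformly in $j$, and $|\lambda^j(t_{k_j+1}^-)|=1$.

Testing with a single displacement shows that every jump of $\lambda^j$ has norm at most $\epsilon_j$. It also shows that $|\lambda^j|\le\epsilon_j$ at a free endpoint lying in the domain of $\lambda^j$. Testing with a single needle gives
$$\langle\lambda^j(t),f(y(t),u')-f(y(t),u(t))\rangle\le\epsilon_j\qquad\text{for a.e. }t\text{ and all }u'\in\Omega. \tag{8}$$

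▷ **Step 4: passage to the limit.** Move the origin of time to $\theta_j:=t_{k_j+1}$. Along a subsequence, either $\theta_j$ is constant, or $T_j-\theta_j$ is constant, or both tend to $+\infty$. By Step 1, (6) and Lemma 5.6, the translated pairs $(y,u)$ converge on compact intervals. The limit is a translate of $\gamma_f$, a translate of $\gamma_b$, or the turnpike on $\mathbb R$, respectively.

The functions $\lambda^j$ are uniformly Lipschitz between nodes, and their jumps tend to $0$. A subsequence therefore converges locally uniformly, on the whole time interval of the limit trajectory, to a bounded function $\lambda$ with $|\lambda(0)|=1$. The integrated forms of the adjoint equation and of (8) pass to the limit. Thus $\lambda$ is a bounded abnormal lift of the limit trajectory.

In the third case this contradicts $(A_4)$. In the first two cases it contradicts weak normality if the endpoint is pinned. If the endpoint is free, then $\lambda$ vanishes there, hence everywhere, which is again a contradiction. Therefore $\Phi(\xi,u)=0$ for large $j$.

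▷ **Step 5: infinite horizon.** Suppose that $\gamma_f$ is weakly normal. Repeat the argument on $[0,+\infty)$ with unit intervals, with $x$ pinned, and with $(y^*,\mu^*)$ equal to $\gamma_f$ before $N_j:=j$ and to the turnpike afterwards. Work in the complete space of chains at finite distance from the chain of Step 1.

Estimate (6) is unchanged and $W$ is still finite, so Steps 2–4 apply. We obtain bounded ordinary trajectories from $x$ whose costs tend to $J(\gamma_f)$. Hence $v_f(x)\le J(\gamma_f)$. The backward case follows by reversing time. ∎

### 5.2 Proof of Theorem 5.1

Inequality (3) is Lemma 5.7. If $V_f(x)+V_b(z)=+\infty$, it implies both statements. Otherwise, apply Lemma 5.8 to almost optimal arcs. A diagonal argument completes the proof of (i).

If $x$ and $z$ are regular, these arcs can be chosen weakly normal. Lemma 5.8 then gives
$$v_f(x)=V_f(x),\qquad v_b(z)=V_b(z),\qquad \limsup_{T\to+\infty}C_T(x,z)\le V_f(x)+V_b(z).$$
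Together with (3) for the constant sequence $(x,z)$, this proves (ii). Assumption $(A_3)$ was used only in this last application of (3). ∎

### 5.3 Proof of Theorem 5.2

▷ **Step 1: case (a) of Lemma 4.1 occurs for a null set of parameters.** This set is σ-compact, so by Fubini's theorem we may fix $M$. Put $F(y,u):=f(y,u)+Mu$. In case (a), $\bar u$ maximizes $\langle q,F(\bar y,\cdot)\rangle$ over $\Omega$, and
$$c+L\bar y=-F(\bar y,\bar u),\qquad L^\top q=-\partial_yF(\bar y,\bar u)^\top q. \tag{9}$$
After a positive scaling, $q$ lies in one of the $2n$ hyperplanes $P=\{q_i=\pm1\}$. Fix one of them.

The function $h(y,q):=\max_{u\in\Omega}\langle q,F(y,u)\rangle$ is locally semiconvex on $\mathbb R^n\times P$. By Minty's parametrization of monotone graphs [17], the graph of its subdifferential is covered by countably many Lipschitz images of subsets of $\mathbb R^{2n-1}$.

The gradient of $(y,q)\mapsto\langle q,F(y,\bar u)\rangle$ at $(\bar y,q)$ is a subgradient of $h$. It consists of $\partial_yF(\bar y,\bar u)^\top q$ and of the components $F_l(\bar y,\bar u)$ for $l\ne i$. The remaining component is determined by $\langle q,F(\bar y,\bar u)\rangle=h(\bar y,q)$.

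By (9), the $i$-th row of $L$ and the vector $c$ are thus locally Lipschitz functions of a point of this graph and of the other $n-1$ rows of $L$. The exceptional pairs $(c,L)$ therefore form a set of Hausdorff dimension at most
$$(2n-1)+n(n-1)=n^2+n-1,$$
which is null in $\mathbb R^{n^2+n}$.

▷ **Step 2: the same holds for case (b).** In this case $\operatorname{Re}q$ and $\operatorname{Im}q$ are linearly independent. Let $m$ be the dimension of the affine hull of $\Omega$, and choose affinely independent points $u_0,\dots,u_m\in\Omega$.

Consider the tuples $(\bar y,\bar u,[q],\omega)$, with $\bar u$ in the affine hull and $[q]\in\mathbb{CP}^{n-1}\setminus\mathbb{RP}^{n-1}$. They form a manifold of dimension $3n+m-1$. Case (b) implies
$$f_\pi(\bar y,\bar u)=0,\qquad \partial_yf_\pi(\bar y,\bar u)^\top q=i\omega q,\qquad q^\top\big(f_\pi(\bar y,u_l)-f_\pi(\bar y,u_0)\big)=0\quad(1\le l\le m).$$
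These are $3n+2m$ real affine equations in $\pi$. They are independent, because the last group can be solved for $M$, the second for $L$, and then the first for $c$. The solutions thus form a manifold whose dimension is $m+1$ less than that of the parameter space. Its projection to that space is null. This proves (i).

▷ **Step 3: a rank condition.** Fix $u_0\ne u_1$ in $\Omega$, and set
$$X:=\tfrac12\big(f_\pi(\cdot,u_0)+f_\pi(\cdot,u_1)\big),\qquad Y:=f_\pi(\cdot,u_1)-f_\pi(\cdot,u_0),$$
$$\Delta_\pi(x):=\det\big(Y,\operatorname{ad}_XY,\dots,\operatorname{ad}_X^{n-1}Y\big)(x).$$
For fixed $x$, this is a polynomial in $\pi$. To see that it is nonzero, choose $M$ so that $Y(x)\ne0$, then $L$ so that $(DX(x),Y(x))$ satisfies the Kalman condition, and finally $c$ so that $X(x)=0$. Then $\operatorname{ad}_X^kY(x)=(-DX(x))^kY(x)$, so $\Delta_\pi(x)\neq0$.

By Fubini's theorem, for almost every $\pi$ we have $\Delta_\pi\ne0$ almost everywhere. Fix such a $\pi$ for which (i) also holds.

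▷ **Step 4: almost every point is regular.** Take a cost and an equilibrium satisfying $(A_1)$–$(A_3)$. By Theorem 5.1(i), $V_f+V_b$ is a Γ-limit, hence lower semicontinuous. Lemma 5.6 gives $V_b(\bar y)=0$, so $V_f$ is lower semicontinuous, and in particular measurable.

Let $e^{\tau X}$ be the local flow of $X$. As $\tau\to0$, the functions $\arctan V_f\circ e^{\tau X}$ converge to $\arctan V_f$ in $L^1_{\rm loc}$. Hence there is a sequence $\tau_k\downarrow0$ such that $V_f(e^{\tau_kX}x)\to V_f(x)$ for almost every $x$.

Take such an $x$ with $\Delta_\pi(x)\ne0$. If $V_f(x)=+\infty$, it is regular by definition. Otherwise, use the relaxed control $\frac12(\delta_{u_0}+\delta_{u_1})$ on $[0,\tau_k]$ and continue with an almost optimal arc. The resulting forward arcs have costs tending to $V_f(x)$.

An abnormal lift of one of these arcs would satisfy $\langle\lambda,Y\rangle=0$ on $[0,\tau_k]$. Differentiating $n-1$ times and using $\Delta_\pi(x)\ne0$ gives $\lambda(0)=0$, which is impossible. So $x$ is forward regular. In the same way, almost every $z$ is backward regular, and Theorem 5.1(ii) applies. ∎

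### 5.4 Proof of Theorem 5.3

We may assume $\bar y=0$. Let $\lambda$ be a bounded abnormal lift of the equilibrium. Let $\chi:\mathbb R^n\to[0,1]$ be smooth, equal to $0$ for $|y|\le1$ and to $1$ for $|y|\ge2$. Consider the system
$$\dot y=Ay+f(0,u)+u'y+\chi(y)u'',\qquad u\in\Omega,\quad u'\in[-R,R],\quad u''\in\overline B(0,R)\subset\mathbb R^n,$$
with running cost $|y|^2+|u-\bar u|^2+|u'|^2+|u''|^2$. It has the prescribed first-order data, and it satisfies $(A_1)$–$(A_3)$ with $S=0$. All trajectories constructed below use $u=\bar u$.

▷ **Step 1: bounded values.** Since $A$ has an eigenvalue on the imaginary axis, there are $\zeta\in\mathbb R^n$ and $r_0>2$ such that $e^{tA}\zeta$ stays in the shell $\Sigma:=\{2\le|y|\le r_0\}$. This shell is connected because $n\ge2$. Fix $R>\|A\|+1$ so large that $u''$ can join any two of its points, within $\Sigma$, in time $1$.

Let $x,z$ be nonzero points of the unit ball. The control $u'=R$ brings $x$ to $\Sigma$, and $u'=-R$ brings some point of $\Sigma$ to $z$. In between, any duration $\tau$ can be spent along
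$$y(t)=\frac{e^{tA}\zeta}{1+\min(t,\tau-t)},\qquad 0\le t\le\tau .$$
This trajectory begins and ends in $\Sigma$, and its cost is bounded independently of $\tau$. Hence $C_T(x,z)$ is bounded for large $T$.

▷ **Step 2: cheap entry and exit.** Let $E^c$ be the centre subspace of $A$. For $x\in E^c$ and $\tau\ge n$, the control $u'=-n/(t+\tau)$ gives
$$y(t)=\Big(\frac{\tau}{t+\tau}\Big)^ne^{tA}x .$$
Since $|e^{tA}x|\le K(1+t)^{n-1}|x|$, its cost is at most $n^2/\tau+K_\tau|x|^2$. Thus $v_f(x)\to0$ as $x\to0$ in $E^c$. The same holds for $v_b$.

▷ **Step 3: expensive junction.** Velocities are bounded in the unit ball. Hence a trajectory that starts in $B(0,1/2)$ and leaves the unit ball costs at least some $c_0>0$.

The function $\langle\lambda(t),e^{tA}\eta\rangle$ is constant for every $\eta$, and $\lambda$ is bounded. Therefore $\lambda(0)$ annihilates the stable and unstable subspaces of $A$, and so it does not annihilate $E^c$. Choose $z\in E^c$ with $\langle\lambda(0),z\rangle>0$, and put $x=-z$. By Step 2, we can take $|z|<1/2$ so small that $v_f(x)+v_b(z)<c_0$.

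Inside the unit ball, (2) gives
$$\frac{d}{dt}\langle\lambda,y\rangle\le u'\langle\lambda,y\rangle ,$$
so $\langle\lambda,y\rangle$ stays negative if it is negative initially. Since $\lambda$ is almost periodic, $\lambda(T_j)\to\lambda(0)$ for some $T_j\to+\infty$. If $(x_j,z_j)\to(x,z)$, then for large $j$
$$\langle\lambda(0),x_j\rangle<0<\langle\lambda(T_j),z_j\rangle .$$
Every admissible trajectory must then leave the unit ball, and $C_{T_j}(x_j,z_j)\ge c_0$. ∎

### 5.5 Proof of Theorem 5.4

The state is $(a,b,s)$. The variables $a$ and $b$ act as clocks for the elapsed and the remaining time, and $s$ records a prescribed function of the total time.

Let $\chi,\psi:\mathbb R\to[0,1]$ be smooth. We require that $\chi$ vanish exactly on $[-\frac12,\frac12]$, and that $\psi$ be equal to $1$ on $[-\frac14,\frac14]$ and to $0$ outside $(-\frac12,\frac12)$. Consider
$$\begin{aligned}
\dot a&=-a^3+\chi(b)u_1,\\
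\dot b&=b^3+\chi(a)u_1,\\
\dot s&=\big(b\psi(a)-a\psi(b)\big)s+\phi(a,b)+\chi(b)u_2,
\end{aligned}$$
with $|u_1|\le\frac1{10}$, $|u_2|\le R$ and $f^0=a^4+b^4+s^2+|u|^2$. The function $\phi$ and the constant $R$ are chosen below. The turnpike is the origin, with $\bar v=0$. We take $x=(1,0,0)$ and $z=(0,1,0)$.

▷ **Step 1: the clocks.** Put $r(t):=(1+2t)^{-1/2}$, so that $\dot r=-r^3$ and $r(3/2)=1/2$. Consider any trajectory from $x$ to $z$ in time $T\ge30$.

Since $\frac32(\frac1{64}+\frac1{10})<\frac14$, we have $|b|<\frac14$ on $[0,\frac32]$. Hence $a=r$ on this interval. Since $\frac18>\frac1{10}$, the set $\{|a|\le\frac12\}$ is forward invariant. Therefore $\dot b=b^3$ for $t\ge\frac32$.

The same argument applies backward from $z$. We obtain
$$a(t)=r(t)\ \text{ on }[0,T-\tfrac32],\qquad b(t)=r(T-t)\ \text{ on }[\tfrac32,T], \tag{10}$$
and $|a|<\frac14$ on $[T-\frac32,T]$. Whatever $u_1$ is, the coefficient of $s$ on $[0,T]$ is thus
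$$\kappa_T(t):=r(T-t)\,\psi(r(t))-r(t)\,\psi(r(T-t)).$$

Set $E_T(t):=\exp\int_0^t\kappa_T$. Since $\kappa_T(T-t)=-\kappa_T(t)$, we have $E_T(T-t)=E_T(t)$. Moreover, $E_T(\frac32)=e^{-1}$, and $E_T(t)\to e^{1-\sqrt{1+2t}}$ for fixed $t$ as $T\to+\infty$. For $t\le T/2$,
$$\log E_T(t)\le t\,r(t)-\int_0^tr\le1-\sqrt{t/2}. \tag{11}$$

▷ **Step 2: the function $\phi$.** Let $\beta\geq0$ be smooth, supported in $[\frac13,\frac23]$, with integral $1$. Let $G$ be smooth and bounded, zero for $T\le30$, with all derivatives of at most polynomial growth. The map $(t,T)\mapsto(r(t),r(T-t))$ is a diffeomorphism from $\{0<t<T\}$ onto $(0,1)^2$. Define
$$\phi\big(r(t),r(T-t)\big):=\frac{G(T)}{T}\,\beta\Big(\frac tT\Big)E_T(t),$$
and $\phi:=0$ outside $(0,1)^2$.

Where $\phi\ne0$, both $a$ and $b$ are less than $\frac14$ and comparable to $T^{-1/2}$. There, by (11) and the symmetry of $E_T$, every derivative of $\phi$ is bounded by a polynomial in $T$ times $e^{-\sqrt{T/6}}$. Hence $\phi$ is $C^\infty$ on $\mathbb R^2$ and flat at the origin.

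Assumption $(A_2)$ holds with $S=0$. To check $(A_3)$, note that any trajectory on $[0,T]$ satisfies $|a|\le\max(|a(0)|,\frac12)$ and $|b|\le\max(|b(T)|,\frac12)$. For bounded endpoints this gives $|\dot s|\le K(1+|s|)$, and a bound on $\int s^2$ then bounds $s$.

▷ **Step 3: the value.** By Step 1, the problem splits into independent problems for $(a,b,u_1)$ and for $(s,u_2)$.

By (10), the first has value at least $2\int_0^{T-3/2}r^4=1+\mathrm o(1)$. The control is needed only to move $b$ from $0$ to $r(T-\frac32)$ on $[0,\frac32]$, and $a$ from $r(T-\frac32)$ to $0$ on $[T-\frac32,T]$. Since $\int_0^{3/2}\chi(r)>0$, the inverse function theorem shows that constant controls tending to $0$ achieve this. The value of the first problem is therefore $1+\mathrm o(1)$.

In the second problem, $u_2$ has no effect before time $T-\frac32$. Until then,
$$s(t)=G(T)\,E_T(t)\int_0^{t/T}\beta .$$
In particular, $s(T-\frac32)=e^{-1}G(T)$. By (11) and dominated convergence,
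$$\int_0^{T-3/2}s^2\,dt=\big(c_1+\mathrm o(1)\big)G(T)^2,\qquad c_1:=\int_{3/2}^{+\infty}e^{2-2\sqrt{1+2t}}\,dt>0 .$$

On $[T-\frac32,T]$ one must steer $\dot s=r(T-t)s+\chi(r(T-t))u_2$ from $e^{-1}G(T)$ to $0$. Up to a translation of time, this is a controllable scalar linear quadratic problem with coefficients independent of $T$. Without the constraint on $u_2$, its value is $c_2G(T)^2$, and its optimal control is $G(T)$ times a fixed bounded function. We take $R$ so large that the constraint is inactive. Then
$$v(T,x,z)=1+(c_1+c_2)G(T)^2+\mathrm o(1).$$

The constants $c_1$ and $c_2$ do not depend on $G$. For large $T$, choose
$$G(T):=T\int\beta\big(T(\tau-T)\big)\sqrt{\frac{g(\tau)}{c_1+c_2}}\;d\tau ,$$
and cut it off smoothly so that it vanishes for $T\le30$. This function has the properties required in Step 2. Since $\sqrt g$ is bounded and uniformly continuous, $v(T,x,z)=1+g(T)+\mathrm o(1)$.

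▷ **Step 4: entry and exit.** As in Step 1, a forward arc from $x$ satisfies $\dot b=b^3$ for $t\ge\frac32$. Boundedness forces $b(\frac32)=0$, and so $a=r$ for all times. The cost is then at least $\int_0^{+\infty}r^4=\frac12$, with equality for $u=0$. Thus $v_f(x)=V_f(x)=\frac12$.

Along this optimal arc, $\partial_yf=\operatorname{diag}(-3r^2,0,-r)$. Neither $r$ nor $r^2$ is integrable, so the bounded adjoint solutions are the constants $(0,\eta,0)$. The inequality in (2), applied to both signs of $u_1$ for $t<\frac32$, forces $\eta=0$. Hence $x$ is forward regular.

Symmetrically, $v_b(z)=\frac12$ and $z$ is backward regular. ∎

### 5.6 Proof of Proposition 5.5

The assumptions hold with $S=0$, because $\langle y,f(y,u)\rangle=u_1|y|^2$. A trajectory issued from $x\neq0$ never vanishes. Write $y=\sqrt\rho\,e^{i(t+\varphi)}$ and $P:=(\rho,2\varphi)$. Then $\dot P=2\rho u$, and
$$f^0=\rho^2+|u|^2\ge|\dot P|,$$
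with equality when $|u|=\rho$. The cost is thus at least the Euclidean length of the curve $P$.

An arc of finite cost satisfies $\rho\to0$, so $v_f(x)\ge|x|^2$. The control $u=(-\rho,0)$ gives equality. Likewise, $v_b(z)=|z|^2$.

On $[0,T]$, the endpoint conditions require $\varphi(T)-\varphi(0)\in\arg z-\arg x-T+2\pi\mathbb Z$. The cost is therefore at least
$$\sqrt{\big(|x|^2+|z|^2-2\min\rho\big)^2+4\Theta_T^2}. \tag{12}$$
If the cost is bounded, then $\min\rho=\mathrm O(T^{-1/2})$. This gives the lower bound.

For the upper bound, choose the increment of $\varphi$ whose modulus is $\Theta_T$. Join the endpoints of $P$ by two segments obeying the law of reflection on the line $\{\rho=\epsilon\}$, and follow them with $|u|=\rho\le1$. The cost is (12) with $\min\rho=\epsilon$.

Since $\Theta_T\le\pi$, we have $|\dot\rho|\ge c\rho^2$ on both segments for small $\epsilon$, where $c>0$ depends only on $x$ and $z$. The travel time is thus at most $2/(c\epsilon)$. Take $\epsilon=2/(cT)$, and spend the remaining time at the reflection point with $u=0$. This adds at most $T\epsilon^2=\mathrm O(1/T)$ to the cost. ∎

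## 6. Conclusions

Under $(A_1)$–$(A_3)$, the two-term expansion of [6] does not require local controllability. It suffices that the turnpike, and some almost optimal entry and exit arcs, carry no bounded abnormal adjoint vector. This holds generically in the sense of Theorem 5.2.

Strict dissipativity alone is not sufficient. A trajectory passing arbitrarily close to the turnpike can retain information, such as a phase or the length of the horizon, and this information can contribute a term of order one to the value.

We have not obtained a rate for the remainder in (4), nor treated storage functions that are discontinuous at the turnpike. A formula for the cost of the junction for an arbitrary problem violating $(A_4)$ also remains to be found.
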